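\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CM}{\mathcal{C}\{M\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Algo}{{\normalfont\textsc{Unmangle}}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}

\title{Exact Recovery of Nonlinearly Mangled Clusters:\\ Optimal Query Bounds and the Quasianalytic Threshold}
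\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bressan, Cesa-Bianchi, Lattanzi and Paudice showed that $\scO(\ln n)$ same-cluster queries recover a clustering of $n$ points if each cluster has a margin after its own unknown linear transformation. They asked whether more general transformations can be allowed. We show that each cluster may have its own unknown map from any fixed compact, finite-parameter, real-analytic family, such as a $\tanh$ network of any given architecture with bounded weights and inputs. For $k$ clusters in $\R^d$ with latent margin $\gamma$, our algorithm is always correct and makes $\scO(k^3\ln n+k^4\gamma^{-d/2})$ queries in expectation. The family affects only the hidden constant. For fixed $k$ the bound is optimal, already for networks with one layer. We then locate the smoothness at which logarithmic recovery breaks down. All families in a Denjoy--Carleman class can be recovered with $\scO(\ln n)$ queries if the class is quasianalytic. Otherwise some family in the class requires $\Omega(n)$ queries, even with two clusters and arbitrarily large margin. The main tool is a nonlinear substitute for John's ellipsoid.
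\end{abstract}

\section{Introduction}
Groups of similar objects are often well separated only in a suitable representation of the data. That representation is usually unknown and nonlinear, and different groups may call for different ones. We study how much supervision is needed to find such groups without error.

We use the model of Ashtiani, Kushagra and Ben-David~\cite{AKB}. An algorithm sees $n$ points of $\R^d$ and may ask, for any two of them, whether a hidden clustering puts them together. They showed that $\scO(\ln n)$ queries suffice when each cluster is separated from the other points, with margin, by a ball around its centroid. Bressan, Cesa-Bianchi, Lattanzi and Paudice~\cite{BCLP20} obtained the same dependence on $n$ for \emph{mangled} clusters, which are separated by a ball only after an unknown linear map. Their second open question asks whether a wider class of transformations can be handled. Later work replaced the ball by an unknown convex body, or by a ball of an arbitrary but known metric~\cite{BCLP21,BCLP24}. As far as we know, unknown nonlinear maps have remained out of reach unless a finite feature expansion makes them linear.

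There is reason to expect a negative answer. A single ReLU unit can give infinite margin to all points of a circle but one, and finding the exception takes $\Omega(n)$ queries. Smoothing the unit to a $C^\infty$ function changes nothing. Polynomial approximation does not help either. Its error is additive, while the margin is relative to the latent width of the cluster, which may be smaller than any error fixed in advance.

We show that logarithmic recovery nevertheless holds for \emph{every} compact analytic family of maps. For fixed $k$ the cost is $\scO(\ln n+\gamma^{-d/2})$, and this is optimal. The exponent depends neither on the number of parameters nor on the latent dimension. Analyticity can be weakened to quasianalyticity, and on the classical Denjoy--Carleman scale of smoothness it can be weakened no further.

The algorithm of~\cite{BCLP20} encloses part of a cluster in its John ellipsoid and cuts the ellipsoid into monochromatic cells. The ellipsoid supplies coordinates in which every affine function that is bounded on the sample has bounded slope. We prove a nonlinear counterpart. Every finite set splits into a bounded number of parts, each with $d$ coordinates, such that all functions of the family that are bounded on the set are uniformly smooth in these coordinates.

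\section{Preliminaries and definitions}
The input is a set $X\subset\R^d$ of $n$ points, an integer $k\ge2$, and a margin $\gamma$. A hidden partition of $X$ into at most $k$ clusters is accessed through same-cluster queries. By keeping one point from each cluster met so far, we obtain the \emph{label} of a point with at most $k$ queries. Labels are given in order of discovery, and $C_i$ is the cluster with label $i$. We write $\|z\|$ for the Euclidean norm, $|z|$ for the maximum norm, and $\|z\|_W=\sqrt{z^\top Wz}$ for positive semidefinite (PSD) $W$.

A \emph{family} is a map $\Phi:(\theta,x)\mapsto\Phi_\theta(x)\in\R^m$ defined on a neighborhood of $\Theta\times K$, where $\Theta\subset\R^p$ and $K\subset\R^d$ are compact. We assume $X\subseteq K$.

\begin{definition}[Latent margin]\label{def:margin}
A set $C\subseteq X$ has margin $\gamma>0$ under $\Phi$ if there are $\theta\in\Theta$, a PSD matrix $W$ and $c\in\R^m$ such that
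\[
\|\Phi_\theta(y)-c\|_W>\sqrt{1+\gamma}\;\|\Phi_\theta(x)-c\|_W\qquad\text{for all }x\in C,\ y\in X\setminus C .
\]
A clustering has margin $\gamma$ if each of its clusters does.
\end{definition}
The algorithm knows $\Phi$. It does not know $\theta$, $W$ or $c$, which may differ between clusters. No bound is placed on $W$ or $c$. The model of~\cite{BCLP20} is the case $\Phi_\theta(x)=x$. A margin larger than $1$ implies margin $1$, so our upper bounds assume $\gamma\le1$.

\paragraph{Smoothness classes.}
Call a sequence $1=M_0\le M_1\le\cdots$ a \emph{weight sequence} if $M_j/j!$ is log-convex. A family is in the Denjoy--Carleman class $\CM$ if it is $C^\infty$ and, for some $c_0$ and all $j$, its partial derivatives of order $j$ in $(\theta,x)$ are bounded by $c_0^{j+1}M_j$ on a fixed neighborhood of $\Theta\times K$. The class is \emph{quasianalytic} if $\sum_jM_j/M_{j+1}=\infty$. The sequence $M_j=j!$ gives the real-analytic families. These include every fixed network architecture built from affine maps, products, softmax, and activations such as $\tanh$, logistic, softplus or GELU, with weights in a compact set.

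\begin{definition}
A family is \emph{tame} if its restriction to some open neighborhood of $\Theta\times K$ is $C^\infty$ and definable in a polynomially bounded o-minimal expansion of the real field.
\end{definition}
Analytic families are tame~\cite{vdD86}, and so are all families in a quasianalytic class~\cite{RSW}. Appendix~\ref{app:anc} lists the facts about definability that we use.

\paragraph{Hulls.}
Let $\F$ be the set of all functions $x\mapsto\langle w,\Phi_\theta(x)\rangle+b$ with $\theta\in\Theta$, $w\in\R^m$ and $b\in\R$. It is closed under scaling, but in general it spans a space of infinite dimension. For finite $S\subseteq K$ put $\|f\|_S=\max_{x\in S}|f(x)|$, where empty maxima are $0$, and define
\[
\hull_\lambda(S)=\{x\in K:\ |f(x)|\le\lambda\|f\|_S\text{ for all }f\in\F\}.
\]

\begin{lemma}\label{lem:hull}
Let $C$ have margin $\gamma\le1$. For each $y\in X\setminus C$ there is $f\in\F$ with $f(y)>(1+\gamma/3)\|f\|_C$. Hence $X\cap\hull_{1+\gamma/3}(S)\subseteq C$ for all $S\subseteq C$.
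\end{lemma}
\begin{proof}
If $C=\emptyset$ take $f=1$. Otherwise $z=\Phi_\theta(y)-c$ has $\|z\|_W>0$. Let $f(x)=z^\top W(\Phi_\theta(x)-c)/\|z\|_W$. Then $f(y)=\|z\|_W$, and $|f(x)|\le\|\Phi_\theta(x)-c\|_W$ by Cauchy--Schwarz. Finally, $\sqrt{1+\gamma}\ge1+\gamma/3$.
\end{proof}

\section{Our contribution}
The first result is a recovery algorithm for all tame families.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a tame family, for example a real-analytic one. On every instance with margin $\gamma\le1$ under $\Phi$, the algorithm \Algo\ returns the hidden clustering with probability $1$. Its expected number of same-cluster queries is
\[
\scO\big(k^3\ln n+k^4\gamma^{-d/2}\big),
\]
where the hidden constant depends only on $\Phi$.
\end{theorem}

Theorem~\ref{thm:lb} gives a matching lower bound for a single layer of $2d$ $\tanh$ units. For any tame family containing that layer, with $d\ge2$ and $k$ fixed, the query complexity is therefore $\Theta(\min\{n,\ \ln n+\gamma^{-d/2}\})$.

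The second result determines the smoothness classes in which logarithmic recovery is possible.

\begin{theorem}\label{thm:dich}
Let $M$ be a weight sequence.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\sum_jM_j/M_{j+1}=\infty$, then for every family in $\CM$ and all fixed $k$ and $\gamma>0$, exact recovery takes $\scO(\ln n)$ queries in expectation.
\item If $\sum_jM_j/M_{j+1}<\infty$, then there is a family in $\CM$, with $d=1$ and two parameters, for which exact recovery with probability $2/3$ takes $\Omega(n)$ queries in expectation. This holds for $k=2$ and every $\gamma>0$.
\end{enumerate}
\end{theorem}
For example, with $M_j=j!\,(\ln(j+e))^{aj}$ the complexity jumps from logarithmic to linear as soon as $a>1$. Part (i) follows from Theorem~\ref{thm:main}, and part (ii) is proved in Section~\ref{sec:lb}.

\Algo\ repeats the following steps at most $k$ times.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
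\item \textbf{Covering.} Using $\scO(k\ln n)$ random labels, it splits the remaining points into sets $Y_i\subseteq\hull_2(C_i)$. The set $Y_i$ may contain many points outside $C_i$.
\item \textbf{Tessellating.} It cuts each $Y_i$ into $\scO(\gamma^{-d})$ cells, each contained in $C_i$ or disjoint from it.
\item \textbf{Labeling the cells.} It determines the label of one point per cell while asking for only $\scO(k^2\gamma^{-d/2})$ labels. Every point is then either classified or loses a candidate label.
\end{enumerate}
All three steps rest on the rounding theorem of Section~\ref{sec:round}.

Our results concern query complexity. The constant in Theorem~\ref{thm:main} comes from compactness and Noetherian arguments and is not explicit. It must be at least exponential in $d$ even for linear maps~\cite{BCLP20}. We do not bound the time needed to compute hulls or cells.

\section{Related work}
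For linear manglings and fixed $k$, the algorithm of~\cite{BCLP20} uses about $(d/\gamma)^d\ln n$ queries, and their lower bound has order $\gamma^{-(d-1)/2}$. In~\cite{BCLP21,BCLP24} the upper bound becomes $\scO(k^2d^5(1+1/\gamma)^d\ln(1+1/\gamma)\ln n)$ labels, under the more general convex hull margin. For fixed $d$ and $k$, Theorem~\ref{thm:main} improves on these upper bounds even for ellipsoidal clusters. Feature expansion extends the earlier bounds to polynomial maps of bounded degree, with the number of monomials in the exponent. It does not cover a single $\tanh$ unit with unknown weights. The star number~\cite{HY} and the coslicing dimension~\cite{BCLP21} characterize logarithmic query complexity combinatorially, but leave open whether these parameters are finite for a given nonlinear family.

The outline of our algorithm is borrowed. Monochromatic tessellations are from~\cite{BCLP20}. Rounding all classes first, and then discarding candidate labels, is from~\cite{BCLPT22}, where the second phase uses stronger queries. The leave-one-out analysis of sampling follows~\cite{KLMZ}. The refinement of halving in Lemma~\ref{lem:halving} is due to Moshkov~\cite{Mos} and Heged\H{u}s~\cite{Heg}.

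Corollary~\ref{cor:kernel} gives analogues of the $\ve$-kernels that Agarwal, Har-Peled and Varadarajan~\cite{AHV} constructed for polynomials by linearization. Its exponent comes from the argument of Dudley~\cite{Dud} and Bronshtein and Ivanov~\cite{BI}. O-minimality is a known source of finite sample complexity for networks, see~\cite{Kra} for a recent general account. It cannot explain Theorem~\ref{thm:main} alone, since ReLU networks are semialgebraic. Grohs and Tr\"odler~\cite{GT} prove stable sampling results for $\tanh$ networks at regular parameters. We need estimates at all parameters and on all point sets, however degenerate.

The proof of the rounding theorem combines several classical tools. These are the ideal of Taylor coefficients, as used by Denef and van den Dries~\cite{DvdD} and in the theory of Bautin ideals~\cite{Yom}; Grauert--Hironaka division~\cite{Gra}; the vanishing of flat definable functions~\cite{Mil}; the minimax and $\ve$-net argument of~\cite{AK,MY}; and the Yomdin--Gromov parametrization in the form of Pila and Wilkie~\cite{PW}.

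\section{Rounding a nonlinearly mangled set}\label{sec:round}
From here to the end of Section~\ref{sec:all}, $\Phi$ is tame and constants depend only on $\Phi$.

\begin{theorem}[Nonlinear rounding]\label{thm:round}
There is an integer $B$ with the following property. Every finite $Y\subseteq K$ has a partition into at most $B$ parts and a map $t:Y\to[0,1]^d$ such that, for every $f\in\F$ and $y\in Y$, some $v\in\R^d$ with $\|v\|\le B\|f\|_Y$ satisfies
\begin{equation}\label{eq:round}
\big|f(x)-f(y)-\langle v,t(x)-t(y)\rangle\big|\le B\,\|f\|_Y\,\|t(x)-t(y)\|^2
\end{equation}
for all $x$ in the part of $y$.
\end{theorem}
With $\sup_K|f|$ in place of $\|f\|_Y$, such an estimate would say nothing about thin clusters. The point of the theorem is that one map $t$ serves all $f$ at once, each at its own scale on $Y$.

\paragraph{Generators.}
Although $\F$ has no finite linear basis, it has small generating sets if the coefficients may vary smoothly with $x$. We only need the coefficients to first order.

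\begin{definition}\label{def:gen}
Functions $f_1,\dots,f_L$ \emph{$B$-generate} $f$ on $V\subset\R^d$ if for each $y\in V$ there are affine functions $\ell_1,\dots,\ell_L$, with $|\ell_i(y)|\le B$ and $\|\nabla\ell_i\|\le B$, such that
\begin{equation}\label{eq:gen}
\Big|f(x)-\sum_i\ell_i(x)f_i(x)\Big|\le B\,\|x-y\|^2\max_i|f_i(x)|\qquad\text{for all }x\in V .
\end{equation}
\end{definition}
This property survives adding generators, increasing $B$, shrinking $V$, and multiplying all functions by a common nonzero scalar.

\begin{proposition}\label{prop:gen}
Let $F(\theta,x)=F_\theta(x)$ be a real $C^\infty$ function near $(\theta_0,x_0)$, definable in a polynomially bounded o-minimal structure. There are closed cubes $U$ and $V$ of positive size, centered at $\theta_0$ and $x_0$, and constants $L,B$ with the following property. Every finite $T\subset U$ has a subset $T_0$ of size at most $L$ such that $(F_\tau)_{\tau\in T_0}$ $B$-generate $F_\theta$ on $V$ for every $\theta\in T$.
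\end{proposition}

The full proof is in Appendix~\ref{app:gen}. It resembles Gaussian elimination with complete pivoting. We select the function with the largest Taylor coefficient among finitely many relevant ones, divide all other functions by it, and continue with the remainders. The choice of pivot keeps the quotients bounded. Each step removes a new monomial and all its multiples from the remainders, so the process stops by Dickson's lemma. Division can fail in quasianalytic classes~\cite{Chi}, so we perform it in a ring where the size $\rho$ of the neighborhood is a formal variable. This leaves an error smaller than every power of $\rho$, which tameness forces to be zero.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For fixed $B$ and $f$, the pairs (partition, $t$) that work for $f$ form a closed subset of the compact space $[B]^Y\times([0,1]^d)^Y$. So it suffices to treat a finite set $\G\subset\F$, with $B$ independent of $\G$ and $Y$. Functions vanishing on $Y$ satisfy~\eqref{eq:round} with $v=0$. By scaling, we may thus assume that $\|f\|_Y=1$ for all $f\in\G$.

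Apply Proposition~\ref{prop:gen} to $F((w,b,\theta),x)=\langle w,\Phi_\theta(x)\rangle+b$ at each point $((0,0,\theta_0),x_0)$ with $\theta_0\in\Theta$ and $x_0\in K$. For fixed $x_0$, finitely many of the cubes $U$ cover $\{(0,0)\}\times\Theta$ with their interiors. Let $V(x_0)$ be the intersection of the corresponding cubes $V$. Then cover $K$ by finitely many of the cubes $V(x_0)$. These choices do not depend on $Y$ or $\G$.

Fix a cube $V$ of this cover. After multiplying $\G$ by a small common scalar, the parameters of each of its members lie in one of the cubes $U$ chosen for $V$. Take generators for each $U$ and undo the scaling. We obtain $f_1,\dots,f_L\in\G$, with $L=\scO(1)$, that $\scO(1)$-generate every member of $\G$ on $V$. Consider
\[
\Gamma=\big\{(x,f_1(x),\dots,f_L(x)):\ x\in V,\ \max_i|f_i(x)|\le1\big\}.
\]
As the parameters of the $f_i$ vary, these sets form a definable family of subsets of $V\times[-1,1]^L$ of dimension at most $d$. By (A3) in Appendix~\ref{app:anc}, $\Gamma$ is the union of the images of $\scO(1)$ maps $\psi=(\psi_0,\psi_1,\dots,\psi_L):(0,1)^d\to\Gamma$ whose first and second derivatives are $\scO(1)$. Here $\psi_0$ is the $x$-component.

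Since $\|f_i\|_Y=1$, every point of $Y\cap V$ lifts to $\Gamma$. Assign to each $x\in Y$ a cube $V\ni x$, one of its maps $\psi$, and a point $t(x)$ with $\psi_0(t(x))=x$. The parts are indexed by the pairs $(V,\psi)$.

Given $f\in\G$ and $y\in Y$, take the $\ell_i$ of Definition~\ref{def:gen} and put $h(s)=\sum_i\ell_i(\psi_0(s))\,\psi_i(s)$. The first and second derivatives of $h$ are $\scO(1)$. For $x$ in the part of $y$, inequality~\eqref{eq:gen} and the Lipschitz bound on $\psi_0$ give
\[
|f(x)-h(t(x))|=\scO(\|x-y\|^2)=\scO(\|t(x)-t(y)\|^2).
\]
In particular $f(y)=h(t(y))$. Taylor's theorem for $h$ now gives~\eqref{eq:round} with $v=\nabla h(t(y))$.
\end{proof}

\paragraph{Cells and kernels.}
The algorithm uses Theorem~\ref{thm:round} only through the next statement.

\begin{corollary}\label{cor:kernel}
There is an integer $A$ such that, for all finite $Y\subseteq K$ and $\ve\in(0,1]$:
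\begin{enumerate}[label=(\alph*),nosep]
\item $Y$ has a partition into at most $A\ve^{-d}$ \emph{cells} such that $|f(x)-f(y)|\le\ve\|f\|_Y$ for all $f\in\F$ and all $x,y$ in a common cell;
\item there is an \emph{$\ve$-kernel} $S\subseteq Y$, meaning $Y\subseteq\hull_{1+\ve}(S)$, with $|S|\le A\ve^{-d/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Within a part, \eqref{eq:round} gives $|f(x)-f(y)|\le B(1+\sqrt d)\|f\|_Y\|t(x)-t(y)\|$. Split each part by a grid of mesh proportional to $\ve$ in the coordinates $t$.

(b) Let $\eta=\sqrt{\ve/B}$ and fix a nonempty part $Y'$. For $q\in[-1,2]^d$ let $\pi(q)$ be a point of $t(Y')$ nearest to $q$. Cut $[-1,3]^d$ into $\scO(\eta^{-d})$ boxes of diameter at most $\eta$. For each box containing a point of the form $q'+\pi(q')$, select one such $q'$, and add to $S$ a point $x\in Y'$ with $t(x)=\pi(q')$. Doing so for all parts gives $|S|=\scO(\ve^{-d/2})$.

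For any $q$, let $q'$ be the point selected for the box of $q+\pi(q)$, and write $\pi=\pi(q)$, $\pi'=\pi(q')$. Since $\|\pi-q'\|\ge\|\pi'-q'\|$,
\begin{align*}
\|\pi'-q\|^2-\|\pi-q\|^2&\le\|\pi'-q\|^2-\|\pi-q\|^2+\|\pi-q'\|^2-\|\pi'-q'\|^2\\
&=2\langle q-q',\pi-\pi'\rangle\le\tfrac12\|(q+\pi)-(q'+\pi')\|^2\le\eta^2/2 .
\end{align*}
Now let $f\in\F$ be scaled so that $\|f\|_Y=f(y)=1$ for some $y\in Y$. Take $v$ from Theorem~\ref{thm:round} and set $q=t(y)+v/(2B)\in[-1,2]^d$. For $x$ in the part of $y$, \eqref{eq:round} gives
\[
f(x)\ge1-B\big(\|t(x)-q\|^2-\|t(y)-q\|^2\big).
\]
As $\|t(y)-q\|\ge\|\pi(q)-q\|$, some $x\in S$ has $f(x)\ge1-B\eta^2/2=1-\ve/2\ge1/(1+\ve)$.
\end{proof}

\section{Exact recovery of all clusters}\label{sec:all}
Algorithm~\ref{alg} keeps a list $\Lambda(x)$ of candidate labels for each unclassified point. We call the iterations of its outer loop \emph{epochs} and those of its inner loop \emph{rounds}.

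\begin{algorithm}[h]
\caption{\Algo$(X,k,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\State $\Lambda(x)\gets[k]$ for all $x\in X$
\While{some point is unclassified}
\State $Z\gets$ the unclassified points; \ $Y_1,\dots,Y_k\gets\emptyset$
\While{$Z\ne\emptyset$}
\State label $2kA$ independent uniform samples from $Z$; let $S_i$ be those with label $i$
\State move each $x\in Z$ lying in $\hull_2(S_i)$ for some $i\in\Lambda(x)$ to one such $Y_i$
\EndWhile
\State cut each $Y_i$ into cells by Corollary~\ref{cor:kernel}(a) with $\ve=\gamma/6$
\State $P\gets$ one representative per cell; find the labels of $P$ by Lemma~\ref{lem:halving}\label{line:P}
\For{each cell $Q$ of each $Y_i$}
\If{the representative of $Q$ has label $i$} classify all of $Q$ as $i$
\Else\ delete $i$ from $\Lambda(x)$ for all $x\in Q$
\EndIf
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
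\Algo\ never misclassifies a point and never deletes its true label. It runs for at most $k$ epochs.
\end{lemma}
\begin{proof}
Every sample $S_i$ lies in $C_i$, so $\|f\|_{Y_i}\le2\|f\|_{C_i}$ for all $f\in\F$. Hence any two points $x,y$ in a cell of $Y_i$ satisfy
\begin{equation}\label{eq:cell}
|f(x)-f(y)|\le\tfrac\gamma3\|f\|_{C_i}\qquad\text{for all }f\in\F .
\end{equation}
If $x\in C_i$, then $y\in\hull_{1+\gamma/3}(C_i)$, and so $y\in C_i$ by Lemma~\ref{lem:hull}. Thus each cell of $Y_i$ is contained in $C_i$ or disjoint from it, which proves the first claim. A point that survives an epoch loses a wrong label. This can happen at most $k-1$ times.
\end{proof}

\begin{lemma}\label{lem:rounds}
Conditionally on the past, an epoch has at most $\log_2n+3$ rounds in expectation.
\end{lemma}
\begin{proof}
Consider $2kA+1$ independent uniform draws from $Z$. For each cluster, the draws falling in it have a $1$-kernel of size at most $A$. So all but at most $kA$ of the draws lie in $\hull_2$ of the other draws from their own cluster. By symmetry, the last draw does so with probability at least $1/2$. The true label of a point is always a candidate, so each round at least halves $|Z|$ in expectation. The probability of more than $j$ rounds is therefore at most $\min\{1,n2^{-j}\}$. Sum over $j\ge0$.
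\end{proof}

\begin{lemma}\label{lem:halving}
The labels of any $P\subseteq X$ with $|P|\le kA(6/\gamma)^d$ can be determined without error by asking for $\scO(k^2\gamma^{-d/2})$ of them.
\end{lemma}
\begin{proof}
Let $s=\lceil4kA(6/\gamma)^{d/2}\rceil$, so that $|P|+1\le s^2$. Let $\V$ be the set of labelings $P\to[k]$ whose classes have margin $\gamma$ within $P$. It contains the true labeling. Each class is the trace on $P$ of a set $\{x:\|\Phi_\theta(x)-c\|_W\le r\}$. These sets lie in a definable family, of VC dimension $D=\scO(1)$ by (A2). By Sauer's lemma, initially $|\V|\le s^{2kD}$. After each query we delete the inconsistent labelings from $\V$.

We work in phases. At the start of a phase let $\hat h$ be the pointwise plurality vote of $\V$. Let $S$ be the union of $(\gamma/3)$-kernels of the classes of $\hat h$, so that $|S|\le s$. Query the points of $S$ one at a time. Always choose, among those not yet queried in this phase, a point at which the most members of the current $\V$ disagree with $\hat h$. End the phase at the first answer that disagrees with $\hat h$. If there is none, return $\hat h$, which is correct by Lemma~\ref{lem:hull}.

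Suppose a phase ends with a disagreement at its $j$-th query and leaves $N$ labelings. They all disagree with $\hat h$ at the last point. By the greedy rule, each of the $j-1$ earlier queries deleted at least $N$ labelings. Moreover, the last answer was not the plurality label, so at least half of $\V$ was deleted during the phase. Thus $|\V|$ shrank by a factor of at least $\max\{2,j\}$. Since $s\ge4$ and $j\le s$, we have $j\le\frac{s}{\log_2s}\log_2\max\{2,j\}$. Summing over the phases and adding the last one, the number of labels is at most $\frac{s}{\log_2s}\log_2(s^{2kD})+s=(2kD+1)s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:correct} gives correctness and at most $k$ epochs. By Lemmas~\ref{lem:rounds} and~\ref{lem:halving}, an epoch uses $\scO(k\ln n+k^2\gamma^{-d/2})$ labels in expectation. Each label costs at most $k$ queries.
\end{proof}

\paragraph{Clusters of arbitrary latent shape.}
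The method also handles the one-versus-all margin of~\cite{BCLP21}, which was treated there for known metrics. Suppose that each cluster $C$ has an unknown $\theta\in\Theta$ and an unknown seminorm on $\R^m$ in which the distance from $\Phi_\theta(C)$ to $\Phi_\theta(X\setminus C)$ exceeds $\gamma$ times the diameter of $\Phi_\theta(C)$. Then $\scO(k^3\ln n+k^2\gamma^{-d})$ queries suffice in expectation.

Indeed, let $x\in C$ and $y\notin C$. By Hahn--Banach, some linear form $\langle w,\cdot\rangle$ is dominated by the seminorm and equals it at $\Phi_\theta(y)-\Phi_\theta(x)$. The function $f=\langle w,\Phi_\theta(\cdot)-\Phi_\theta(x)\rangle$ satisfies $f(y)-f(x)>\gamma\|f\|_C$. Hence~\eqref{eq:cell} again makes the cells monochromatic, and Lemmas~\ref{lem:correct} and~\ref{lem:rounds} still hold. At line~\ref{line:P}, spend one query per cell of $Y_i$ to test its representative against a known point of $C_i$.

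\section{Lower bounds}\label{sec:lb}
We use two standard arguments.

\begin{lemma}\label{lem:lb}
Fix $X$ and a collection of clusterings of $X$. Suppose an algorithm recovers each of them with probability at least $2/3$. Its expected number of queries on the worst of them is
\begin{enumerate}[label=(\alph*),nosep]
\item $\Omega(n)$, if $n\ge4$ and the collection contains $\{\{y\},X\setminus\{y\}\}$ for all $y\in X$;
\item $\Omega(\ln q)$, if the collection has $q\ge3$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Draw $y$ uniformly and fix the random bits of the algorithm. Follow the run in which every answer is ``same'' for up to $n/20$ queries. It touches at most $n/10$ points, and it is the true run unless $y$ is one of them. If it stops, its output is right for at most one $y$. So the algorithm succeeds within $n/20$ queries with probability at most $1/10+1/4$.

(b) Draw the clustering uniformly. For fixed random bits, at most $q/3$ outputs are reachable within $\log_2(q/3)$ queries. So more queries are made with probability at least $1/3$.
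\end{proof}

We first show that Theorem~\ref{thm:main} is tight. On $K=[0,1]^d$ let
\[
\Phi^0(x)=(\tanh x_1,\dots,\tanh x_d,\ \tanh2x_1,\dots,\tanh2x_d).
\]

\begin{theorem}\label{thm:lb}
Fix $d\ge2$, and let $\gamma\in(0,1]$ and $n\ge4$. Suppose an algorithm recovers, with probability at least $2/3$, every $2$-clustering of at most $n$ points with margin $\gamma$ under $\Phi^0$. Then on some such instance it makes $\Omega(\ln n+\min\{n,\gamma^{-d/2}\})$ queries in expectation.
\end{theorem}
\begin{proof}
Any $f=\langle w,\Phi^0\rangle+b$ with $w\ne0$ can witness a margin, since $|f|=\|\Phi^0-c\|_W$ for $W=ww^\top$ and $\langle w,c\rangle=-b$. Singletons have every margin, since $\Phi^0$ is injective. We describe points by the coordinates $z_i=\tanh x_i$, whose range includes $[0,1/2]$.

Take the points $z^{(i)}=(2^{-i},2^{i-n-1},0,\dots,0)$ for $i\in[n]$. For each $j\in[n-1]$, the function $z_2$ separates $\{z^{(i)}:i\le j\}$ from the rest by a factor $2>\sqrt{1+\gamma}$. The function $z_1$ does the same for $\{z^{(i)}:i>j\}$. Lemma~\ref{lem:lb}(b) gives $\Omega(\ln n)$.

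Next let $g(z)=-\sum_i\tanh2x_i=-\sum_i2z_i/(1+z_i^2)$. Its Hessian is diagonal with entries $4z_i(3-z_i^2)/(1+z_i^2)^3$, so $g$ is strongly convex on $Q=[1/4,1/2]^d$. Hence there are constants $a,a'>0$ such that
\[
D_y(z)=g(z)-g(y)-\langle\nabla g(y),z-y\rangle\in\big[a\|z-y\|^2,\ a'\big]\qquad\text{for all }y,z\in Q .
\]
A grid in $Q$ of mesh $\sqrt{\gamma a'/a}$ has $\Omega(\gamma^{-d/2})$ points. Let $X$ consist of as many of them as possible, up to $n$. For $y\in X$, the function $a'-D_y$ is affine in $\Phi^0$. It equals $a'$ at $y$ and lies in $[0,(1-\gamma)a']$ on $X\setminus\{y\}$. As $(1-\gamma)\sqrt{1+\gamma}<1$, the set $X\setminus\{y\}$ has margin $\gamma$. If $|X|\ge4$, apply Lemma~\ref{lem:lb}(a). Otherwise $\gamma^{-d/2}=\scO(1)$ and the first bound suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
By the Denjoy--Carleman theorem~\cite[Theorems 19.10 and 19.11]{Rud}, there is a nonzero compactly supported $\sigma:\R\to\R$ with $|\sigma^{(j)}|\le c_0^{j+1}M_j$ for all $j$. Translate it so that the minimum of its support is $0$. With $K=[0,1]$ and $\Theta=[-1,2]^2$, define
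\[
\Phi_\theta(x)=\big(x,\ \sigma(x-\theta_1)\,\sigma(\theta_2-x)\big).
\]
Log-convexity gives $M_iM_j\le M_{i+j}$, so $\Phi$ is in $\CM$ by the Leibniz rule.

Let $X$ be any $n$ points of $K$. Choose $\tau>0$ smaller than all distances in $X$ and such that $\sigma(\tau)\ne0$. For $y\in X$ and $\theta=(y-\tau,y+\tau)$, the second coordinate of $\Phi_\theta$ is nonzero at $y$ and zero on $X\setminus\{y\}$. So $X\setminus\{y\}$ has every margin, with $W=\diag(0,1)$ and $c=0$. So does $\{y\}$, with $W=I$ and $c=\Phi_\theta(y)$. Apply Lemma~\ref{lem:lb}(a).
\end{proof}

Neither smoothness nor compactness can be dropped from Theorem~\ref{thm:main}. Let $X$ be $n$ equally spaced points on the unit circle, let $\beta=\cos(2\pi/n)$, and let $\Phi_{w,b}(x)=(x,\sigma(\langle w,x\rangle-b))$. If $\sigma$ is the ReLU, the bounded weights $(w,b)=(y,\beta)$ give $X\setminus\{y\}$ every margin. If $\sigma$ is the logistic function, the weights $(w,b)=s\,(y,\frac{1+\beta}2)$ give it any prescribed margin for large $s$. In both cases Lemma~\ref{lem:lb}(a) gives $\Omega(n)$.

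\section{Conclusions}
Logarithmic cluster recovery extends from linear maps to all compact quasianalytic families, and fails in every other Denjoy--Carleman class. For fixed $k$, its worst-case cost is of order $\ln n+\gamma^{-d/2}$. Three questions remain.\\
\textbf{Q1:} How does the constant grow with the size of a $\tanh$ network and the bound on its weights?\\
\textbf{Q2:} For which families can hulls and cells be computed efficiently?\\
\textbf{Q3:} What is the optimal dependence on $k$?

\appendix

\section{Ancillary results}\label{app:anc}
\subsection{Definability}
In an expansion of the real field, a set or function is \emph{definable} if it is described by a first-order formula with real parameters. A \emph{definable family} is the collection of fibers of a definable set. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is \emph{polynomially bounded} if every definable function $\R\to\R$ is eventually bounded by a polynomial.
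\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item If $M$ is a quasianalytic weight sequence, the restrictions to compact boxes of the functions of class $\CM$ generate a polynomially bounded o-minimal structure~\cite{RSW}. For the analytic case see~\cite{vdD86}. Covering $\Theta\times K$ by finitely many small open boxes shows that every family in $\CM$ is tame.
\item In an o-minimal structure, every definable family has finite VC dimension~\cite[Chapter 5]{vdD98}.
\item In an o-minimal structure, consider a definable family of subsets of a fixed bounded box, all of dimension at most $d$. There is a constant $J$ such that each nonempty member is the union of the images of at most $J$ maps of class $C^2$ on $(0,1)^d$, whose partial derivatives of orders $1$ and $2$ are bounded by $J$. See~\cite[Section 5]{PW} and~\cite{BvdD}.
\item In a polynomially bounded o-minimal structure, let $\Delta\ge0$ be definable, with $\Delta(\rho)=\scO(\rho^\nu)$ as $\rho\to0^+$ for every $\nu$. Then $\Delta(\rho)=0$ for all small $\rho>0$. Indeed, otherwise o-minimality makes $\Delta$ positive near $0$, and $1/\Delta(1/s)$ outgrows every polynomial.
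\end{enumerate}

\subsection{Nets and finiteness lemmas}
\emph{The $\ve$-net theorem}~\cite{HW}. For a set system of VC dimension at most $D$ on a finite probability space, some set of size bounded in terms of $D$ alone meets every member of probability at least $1/2$.

\emph{Dickson's lemma.} Every subset of $\N^q$ has finitely many minimal elements in the coordinatewise order. Equivalently, every increasing chain of upward closed subsets of $\N^q$ stabilizes.

\emph{Krull's intersection theorem.} In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $J$ equals $\bigcap_r(J+\mathfrak m^r)$.

\section{Supplementary material for Section~\ref{sec:round}}\label{app:gen}
This appendix proves Proposition~\ref{prop:gen}.

\subsection{A ring with one formal variable}
For variables $z=(z_1,\dots,z_q)$, let $\A(z)$ be the ring of formal series $G=\sum_{r\ge0}\rho^rG_r(z)$ whose coefficients $G_r$ are real power series converging on a \emph{common} open polydisc around $0$. The polydisc may depend on $G$. No convergence in $\rho$ is required. If $G_0(0)\ne0$, then the coefficients of $1/G$ are polynomials in $1/G_0$ and the $G_r$, so $1/G\in\A(z)$. Hence $\A(z)$ is local. Deleting any set of monomials from an element of $\A(z)$ gives another element.

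Fix weights $\lambda\in\R_{>0}^q$ that are linearly independent over $\mathbb Q$. For a nonzero power series $g(z)$, let $\ini(g)$ be the exponent $\alpha$ of $g$ that minimizes $\langle\lambda,\alpha\rangle$. For nonzero $G\in\A(z)$, let $\ini(G)=(r,\ini(G_r))\in\N^{1+q}$, where $r$ is least with $G_r\ne0$.

\begin{lemma}[Division]\label{lem:div}
Let $g_1,\dots,g_j\in\A(z)$ be nonzero. Every $H\in\A(z)$ can be written as $H=\sum_iQ_ig_i+H'$ with $Q_i,H'\in\A(z)$, where $H'$ has no exponent in $\bigcup_i(\ini(g_i)+\N^{1+q})$. Moreover, $\A(z)$ is Noetherian.
\end{lemma}
\begin{proof}
Write $\ini(g_i)=(r_i,\alpha_i)$, and scale $g_i$ so that its coefficient of $\rho^{r_i}$ is $z^{\alpha_i}+e_i(z)$, where all monomials of $e_i$ have larger weight than $z^{\alpha_i}$. For $s>0$ let $\mathcal B$ be the Banach algebra of series $\sum c_\alpha z^\alpha$ with finite norm $\sum|c_\alpha|s^{\langle\lambda,\alpha\rangle}$. Fix $s$ so small that all $\rho$-coefficients of $H$ and of the $g_i$ lie in $\mathcal B$, and $\|e_i\|\le\frac12s^{\langle\lambda,\alpha_i\rangle}$ for all $i$. The first requirement uses the common polydisc.

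Let $I\subseteq[j]$. Assign each monomial divisible by some $z^{\alpha_i}$, $i\in I$, to the first such $i$. This splits $G\in\mathcal B$ linearly as $G=\sum_{i\in I}q_i(G)z^{\alpha_i}+\operatorname{rem}(G)$, with $\sum_i\|q_i(G)\|s^{\langle\lambda,\alpha_i\rangle}\le\|G\|$. The operator $\mathcal TG=\sum_{i\in I}q_i(G)e_i$ has norm at most $1/2$. So every element of $\mathcal B$ has the form
\[
G+\mathcal TG=\sum_{i\in I}q_i(G)(z^{\alpha_i}+e_i)+\operatorname{rem}(G).
\]
For $r=0,1,2,\dots$ in turn, apply this with $I=\{i:r_i\le r\}$ to the current coefficient of $\rho^r$ in $H$, and subtract $\sum_{i\in I}\rho^{r-r_i}q_i(G)g_i$ from $H$. This leaves the lower coefficients unchanged, replaces the $r$-th by $\operatorname{rem}(G)$, and keeps the higher ones in $\mathcal B$. In the limit we obtain $Q_i$ and $H'$. All their coefficients lie in $\mathcal B$, so they belong to $\A(z)$.

Given a nonzero ideal, use Dickson's lemma to choose $g_1,\dots,g_j$ in it that realize all its minimal initial exponents. The remainder of an element of the ideal lies in the ideal, and it has no exponent above any $\ini(g_i)$. Hence it is zero, and the $g_i$ generate the ideal.
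\end{proof}

From now on fix the weights of $x=(x_1,\dots,x_d)$. We say that a series \emph{avoids} $E\subseteq\N^d$ if none of its monomials has its $x$-exponent in $E$. For $g\in\A(x,z)$, let $\bar g(x)$ be the series obtained by setting $\rho=0$ and $z=0$.

Suppose that $\bar g_1,\dots,\bar g_j$ are nonzero. If we give the variables $z$ sufficiently large weights, then $\ini(g_i)=(0,\ini(\bar g_i),0)$. So Lemma~\ref{lem:div} yields a remainder that avoids
\[
E(g_1,\dots,g_j)=\bigcup_i\big(\ini(\bar g_i)+\N^d\big).
\]

\begin{lemma}[Finitely many coefficients suffice]\label{lem:coef}
Let $R=\sum_\alpha a_\alpha x^\alpha\in\A(x,z)$, with $a_\alpha\in\A(z)$, be nonzero and avoid $E$. There are a finite nonempty $I\subset\N^d$ and series $H_\alpha\in\A(x,z)$ avoiding $E$ such that $R=\sum_{\alpha\in I}a_\alpha H_\alpha$. Moreover, for $\alpha,\alpha'\in I$, the coefficient of $x^{\alpha'}$ in $H_\alpha$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise.
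\end{lemma}
\begin{proof}
The ideal of $\A(z)$ generated by all the $a_\alpha$ is generated by finitely many nonzero ones, indexed by a set $I$. Note that $I\cap E=\emptyset$. Let $J$ be the ideal that they generate in $\A(x,z)$. Separating the terms of $x$-degree less than $r$ shows that $R\in J+(x_1,\dots,x_d)^r$ for all $r$. By Krull's theorem $R\in J$, that is, $R=\sum_{\alpha\in I}a_\alpha H_\alpha$. Now delete from each $H_\alpha$ all monomials with $x$-exponent in $E\cup I$, and add $x^\alpha$. Comparing the coefficients of each power of $x$ shows that the identity still holds.
\end{proof}

\subsection{Elimination with pivoting}
A \emph{state} consists of a finite list $u$ of auxiliary variables, series $g_1,\dots,g_j\in\A(x,u)$ with all $\bar g_i\ne0$, and a series $R\in\A(x,\theta,u)$ that avoids $E=E(g_1,\dots,g_j)$. We allow $j=0$ and an empty $u$. For each state with $R\ne0$, fix a decomposition as in Lemma~\ref{lem:coef} and write $a(\theta,u)=(a_\alpha(\theta,u))_{\alpha\in I}$. If $R=0$, put $a=0$.

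To evaluate series at a real $\rho>0$, we fix an order $\nu\ge1$ and replace each $G$ by its truncation $\sum_{r<\nu}\rho^rG_r$, keeping the same letter. Consider finitely many series and a closed cube inside their common polydisc. We use two facts about them.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,nosep]
\item A polynomial identity among the series holds among their truncations up to $\scO(\rho^\nu)$, uniformly on the cube.
\item For $\rho$ below a threshold depending on $\nu$, the $C^2$ norm of the truncation of $G$ on the cube is at most $1+\|G_0\|_{C^2}$. This bound does not depend on $\nu$.
\end{enumerate}

\begin{lemma}\label{lem:elim}
For every state there are $\delta>0$, $N$ and $B$, \emph{independent of $\nu$}, such that the following holds for every $\nu\ge1$ and all sufficiently small $\rho>0$. Let $|u|\le\delta$, let $T\subset[-\delta,\delta]^p$ be finite and nonempty, and let $c=\max_{\theta\in T}|a(\theta,u)|$. Then there is $T_0\subseteq T$ with $|T_0|\le N$ such that, for each $\theta\in T$,
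\begin{equation}\label{eq:elim}
R(x,\theta,u)=\sum_{\tau\in T_0}\Psi_\tau(x)\,R(x,\tau,u)+\sum_{i\le j}\Xi_i(x)\,c\,g_i(x,u)+\scO(\rho^\nu)
\end{equation}
on $[-\delta,\delta]^d$, for some functions $\Psi_\tau,\Xi_i$ of $C^2$ norm at most $B$ on that cube. The threshold for $\rho$ and the constant in $\scO(\rho^\nu)$ depend only on the state and $\nu$.
\end{lemma}
\begin{proof}
The conclusion is preserved when $\delta$ decreases, and it is trivial if $R=0$. By Dickson's lemma we may assume that it holds for every state with a strictly larger set $E$, whatever its number of auxiliary variables. Let $R=\sum_{\alpha\in I}a_\alpha H_\alpha\ne0$, and let $\Sigma=\{\beta\in\R^I:|\beta|=1\}$.

\emph{Step 1: a new state for each $\beta\in\Sigma$.} Introduce new variables $s\in\R^p$ and $v\in\R^I$, let $u'=(u,s,v)$, and define
\[
g_{j+1}(x,u')=\sum_{\alpha\in I}(\beta_\alpha+v_\alpha)\,H_\alpha(x,s,u).
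\]
For $\alpha\in I$, the coefficient of $x^\alpha$ in $\bar g_{j+1}$ is $\beta_\alpha$, so $\bar g_{j+1}\ne0$. Also $\bar g_{j+1}$ avoids $E$. Hence $E'=E(g_1,\dots,g_{j+1})$ strictly contains $E$.

Divide each $H_\alpha(x,\theta,u)$ by $g_1,\dots,g_{j+1}$ in $\A(x,\theta,u')$. This gives $H_\alpha=\sum_iQ_{\alpha i}g_i+H'_\alpha$ with $H'_\alpha$ avoiding $E'$. Put $R'=\sum_\alpha a_\alpha H'_\alpha$. Then
\begin{equation}\label{eq:step}
R=R'+\sum_{i\le j+1}\Big(\sum_{\alpha\in I}a_\alpha Q_{\alpha i}\Big)g_i ,
\end{equation}
and $(u';g_1,\dots,g_{j+1};R')$ is a state to which the induction hypothesis applies. Let $\delta_\beta$ be its radius and $a'$ its coefficient vector. Each entry of $a'$ is a combination of the $a_\alpha$, whose coefficients are $x$-coefficients of the $H'_\alpha$. Decrease $\delta_\beta$ so that all series in this step converge on a polydisc of radius larger than $\delta_\beta$. By (T1) and (T2), there is $B_\beta$ independent of $\nu$ with
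\begin{equation}\label{eq:aprime}
|a'(\theta,u')|\le B_\beta\,|a(\theta,u)|+\scO(\rho^\nu)\qquad\text{for }|\theta|,|u'|\le\delta_\beta .
\end{equation}

\emph{Step 2: finitely many $\beta$ suffice.} Cover the compact set $\Sigma$ by finitely many of the open cubes $\{b:|b-\beta|<\delta_\beta\}$. Let $\delta$ be the least of their radii. Neither the cover nor $\delta$ depends on $\nu$.

\emph{Step 3: the pivot.} Let $\nu,\rho,u,T$ be as in the statement. If $c=0$, then $R(x,\theta,u)=\scO(\rho^\nu)$ for $\theta\in T$ by (T1), and we are done. Otherwise choose $\tau_0\in T$ with $|a(\tau_0,u)|=c$. The vector $b=a(\tau_0,u)/c$ lies in $\Sigma$, so $|b-\beta|<\delta_\beta$ for some $\beta$ of the cover. We use the state built for this $\beta$, at the point $u'=(u,\tau_0,b-\beta)$. Then $|u'|\le\delta_\beta$, and
\begin{equation}\label{eq:pivot}
c\,g_{j+1}(x,u')=\sum_\alpha a_\alpha(\tau_0,u)H_\alpha(x,\tau_0,u)=R(x,\tau_0,u)+\scO(\rho^\nu).
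\end{equation}

By a \emph{bounded combination} we mean a sum of boundedly many terms with coefficients of bounded $C^2$ norm in $x$, plus an error $\scO(\rho^\nu)$. The two bounds may depend only on the state. A bounded combination of bounded combinations is again one.

For $\theta\in T$ we have $|a_\alpha(\theta,u)|/c\le1$. So by~\eqref{eq:step}, (T1) and (T2), the difference $R(\cdot,\theta,u)-R'(\cdot,\theta,u')$ is a bounded combination of $cg_1,\dots,cg_{j+1}$.

The induction hypothesis gives $T_0'\subseteq T$ of bounded size such that each $R'(\cdot,\theta,u')$, $\theta\in T$, is a bounded combination of the $R'(\cdot,\tau,u')$, $\tau\in T_0'$, and of $c'g_1,\dots,c'g_{j+1}$. Here $c'=\max_{\theta\in T}|a'(\theta,u')|$. By~\eqref{eq:aprime}, replacing $c'$ by $\min\{c',B_\beta c\}$ costs $\scO(\rho^\nu)$. So each $c'g_i$ is a bounded combination of $cg_i$.

Apply the estimate on $R-R'$ at $\theta$ and at each $\tau\in T_0'$. It follows that $R(\cdot,\theta,u)$ is a bounded combination of the $R(\cdot,\tau,u)$, $\tau\in T_0'$, and of $cg_1,\dots,cg_{j+1}$. Finally, replace $cg_{j+1}$ using~\eqref{eq:pivot}. This is~\eqref{eq:elim} with $T_0=T_0'\cup\{\tau_0\}$.
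\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}
Translate so that $(\theta_0,x_0)=(0,0)$, and let $F^\rho_\theta(x)=F(\rho\theta,\rho x)$.

\emph{Step 1: generation up to a flat error.} Let $R=\sum_r\rho^rR_r(x,\theta)$, where $R_r$ is the homogeneous part of degree $r$ of the Taylor series of $F$. Each $R_r$ is a polynomial, so $R\in\A(x,\theta)$ even if the Taylor series diverges. By Taylor's theorem, its truncation at order $\nu$ equals $F^\rho_\theta(x)+\scO(\rho^\nu)$ uniformly on bounded sets.

Apply Lemma~\ref{lem:elim} to the state consisting of $R$ alone, and take $N\ge1$. For finite nonempty $T\subset[-\delta,\delta]^p$ we get $T_0\subseteq T$ with $|T_0|\le N$ such that, for each $\theta\in T$,
\[
F^\rho_\theta=\sum_{\tau\in T_0}\Psi_\tau F^\rho_\tau+\scO(\rho^\nu)\qquad\text{on }[-\delta,\delta]^d .
\]
Given $y\in[-\delta,\delta]^d$, replace each $\Psi_\tau$ by its first-order Taylor polynomial at $y$. This gives~\eqref{eq:gen} with a constant $B'$ independent of $\nu$ and $\rho$, and with $\scO(\rho^\nu)$ added to the right side.

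\emph{Step 2: removing the error for short lists.} Let $\Delta(\rho)$ be the infimum of the numbers $e\ge0$ with the following property. For all $\theta_1,\dots,\theta_{2N}\in[-\delta,\delta]^p$, there is $I\subset[2N]$ with $|I|\le N$ such that $(F^\rho_{\theta_i})_{i\in I}$ $B'$-generate each of the $2N$ functions $F^\rho_{\theta_i}$ on $[-\delta,\delta]^d$, when $e$ is added to the right side of~\eqref{eq:gen}.

This property is a first-order statement about $F$, because affine functions have finitely many coefficients. So $\Delta$ is definable. By Step 1, $\Delta(\rho)=\scO(\rho^\nu)$ for all $\nu$. By (A4) we can fix a small $\rho\in(0,1)$ with $\Delta(\rho)=0$.

The property then holds with $e=0$. Indeed, for a fixed list, one set $I$ works along a sequence $e\to0$. For each function of the list and each $y$, the coefficients of the $\ell_i$ lie in a compact set, so we may pass to a limit.

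Set $U=[-\rho\delta,\rho\delta]^p$, $V=[-\rho\delta,\rho\delta]^d$ and $B=B'/\rho^2$. Say that a list of parameters \emph{generates} $\theta$ if the corresponding functions $B$-generate $F_\theta$ on $V$. Undoing the scaling, we have shown that in any list of $2N$ parameters from $U$, at least $N$ entries are generated by the other $2N-1$.

\emph{Step 3: arbitrary finite sets.} Let $T\subset U$ be finite and nonempty, and let $\mu$ be any distribution on $T$. Among $2N$ independent draws from $\mu$, the last is generated by the others with probability at least $1/2$, by Step 2 and symmetry. So some list in $T^{2N-1}$ generates a subset of $T$ of $\mu$-measure at least $1/2$. By the minimax theorem, there is a distribution on $T^{2N-1}$ under which every $\theta\in T$ is generated with probability at least $1/2$.

The sets $\{\vec\tau\in U^{2N-1}:\vec\tau\text{ generates }\theta\}$, for $\theta\in U$, form a definable family. By (A2), its VC dimension is finite and does not depend on $T$. The $\ve$-net theorem therefore gives a bounded number of lists in $T^{2N-1}$ such that every $\theta\in T$ is generated by one of them. Let $T_0$ be the set of their entries. \qed

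\end{document}
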